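# A mean field Jacobi game whose tourist seasons can approximate any prescribed dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mean field Jacobi game of Yoshioka (2024), tourists with a scalar travel demand interact through one price that rises with the mean demand, and a stationary state is assumed. We remove this assumption. Given a $C^1$ map $F$ from a cube of any dimension into its interior, we construct a strictly concave polynomial utility, arbitrarily close to a quadratic one, and a smooth nondecreasing price. The resulting game has exactly one stationary equilibrium, yet generates peak and off-peak seasons forever. For small volatility, the equilibrium is unique on an absorbing open set of initial laws, and on an open subset selected season lengths obey $F$ up to a prescribed error per step. Each orbit of a given hyperbolic set is also tracked for all time by some equilibrium. For arbitrary volatility, a second construction tracks each such orbit, read backward, from every initial law. The discount rate and uncertainty aversion are arbitrary. The decay rate of demand must be small, and the oscillations have small amplitude. The proofs rest on a closed-form response of the Jacobi population to a time-dependent price.

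## 1. Introduction

### 1.1 Problem background

Tourist destinations rise and decline, and a basic question of sustainable tourism is whether policy can hold them at a steady level (Butler, 1980; Casagrandi and Rinaldi, 2002). Yoshioka (2024) approached this question with a mean field game (MFG) in the sense of Lasry and Lions (2007). Each agent steers a Jacobi process under model uncertainty, and the price of steering increases with the mean demand. For a quadratic utility, he derived a stationary equilibrium in closed form and classified its sustainability. That analysis presupposes that the population is stationary. It leaves open what a population that starts elsewhere will do.

There are reasons to expect convergence. The state and the interaction are both scalar, the utility is concave, and the price opposes crowding. Convergence is known for monotone MFGs (Cardaliaguet et al., 2012) and mildly non-monotone ones (Cirant and Porretta, 2021). For discounted potential games on the torus, Höfer (2026) proved that a unique stationary equilibrium attracts all equilibria. These results do not cover a price that multiplies the control cost. In the opposite direction, oscillating and periodic solutions have been found in games with attractive or synchronizing interactions (Yin et al., 2012; Cirant and Nurbekyan, 2018; Cirant, 2019).

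Economic theory offers a stronger negative benchmark. Boldrin and Montrucchio (1986) showed that any $C^2$ self-map of a compact convex set is the optimal policy of a concave problem with sufficiently heavy discounting. Their state has the dimension of the map, and the map is written into the payoff. Neither device is available in the tourism game, whose only functional data are two functions of one variable. To our knowledge, no comparable result is known for an MFG with a scalar state and a scalar interaction.

### 1.2 Aim and contribution

This study aims to determine how strongly concavity and congestion pricing restrict the dynamics of the tourism game. We show that, when demand decays slowly, they are compatible with approximations of every finite-dimensional dynamical system.

Our first contribution is a closed-form expression for the leading-order response of mean demand to a time-dependent price, for utilities near a symmetric quadratic one. The Jacobi noise couples the price to polynomial modes of every degree. As a result, the response can approximate any prescribed memory kernel when the volatility is small, and any prescribed anticipation kernel for arbitrary volatility, up to changes of scale. Describing equilibria through such a response follows Auclert et al. (2021).

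Our second contribution is the construction of a single kernel for which the switching times of a two-level price evaluate a given map. Reducing relay equations to maps of switching times is classical (e.g., Sieber, 2006), and computing with the timing of threshold crossings is an idea from spiking neural networks (Maass, 1997). Fiedler and Poláčik (1990) obtained complicated dynamics from one nonlocal term in a scalar parabolic equation by different methods.

Our third contribution combines these results in **Theorems 1 and 2**. For small volatility, the prescribed dynamics, including chaos, can occur along equilibria that are unique. For any volatility, they can occur through self-fulfilling expectations. In both cases the stationary equilibrium is unique and sustainable, so a stationary analysis does not detect them. The constructions use a small decay rate and a steep price.

### 1.3 Organization of this paper

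**Section 2** collects facts about Jacobi processes. **Section 3** formulates the time-dependent game and states the results. **Section 4** discusses their consequences, and **Section 5** concludes. All proofs are in the **Appendix**.

## 2. Jacobi processes

### 2.1 Time-dependent Jacobi process

Let $B$ be a standard Brownian motion and $\sigma>0$. Suppose that $\Gamma(t,x)$ is continuous, uniformly Lipschitz in $x\in[0,1]$, and *inward*, meaning $\Gamma(t,0)\ge0\ge\Gamma(t,1)$. Then

$$dX_t=\Gamma(t,X_t)\,dt+\sigma\sqrt{X_t(1-X_t)}\,dB_t \tag{1}$$

has a pathwise unique strong solution in $[0,1]$ (Yamada and Watanabe, 1971; see also Chapter 6 in Alfonsi, 2015). Following Yoshioka (2024), we call the process *sustainable* if, started in $(0,1)$, it almost surely never reaches $0$ or $1$.

We often use $z=2x-1$ and $Z=2X-1$, and regard laws as measures on $[-1,1]$. Their weak topology is induced by

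$$\operatorname{dist}(\nu,\tilde\nu)=\sup_{n\ge1}2^{-n}\left|\int z^n\,d(\nu-\tilde\nu)\right|.$$

### 2.2 Symmetric Jacobi process

Fix $r>2\sigma^2$, and set $s=\sigma^2/2$ and $\alpha=r/\sigma^2$. The generator

$$L=-rz\,\partial_z+s(1-z^2)\,\partial_z^2$$

has the stationary law $\nu_*$ with density proportional to $(1-z^2)^{\alpha-1}$. We write $\langle\cdot\rangle$ for the average under $\nu_*$. The monic orthogonal polynomials $G_n$ of $\nu_*$ have the parity of $n$ and satisfy (Chapter IV in Szegő, 1975)

$$LG_n=-\lambda_nG_n,\qquad zG_n=G_{n+1}+\beta_nG_{n-1}, \tag{2}$$

where

$$\lambda_n=nr+n(n-1)s,\qquad \beta_n=\frac{n(n+2\alpha-2)}{(2n+2\alpha-1)(2n+2\alpha-3)}.$$

**Lemma 1** *Set $J_n=2(\alpha-1)\langle G_n/(1-z)\rangle$ and $\pi_n=(n+1)/(2n+2\alpha-1)$. Then $J_n>0$, $\langle G_n'\rangle=J_n$ for odd $n$, and $\langle zG_n'\rangle=J_n$ for even $n\ge2$. Moreover,*

$$J_{n+1}=\pi_nJ_n,\qquad \beta_nJ_{n-1}=(1-\pi_n)J_n,\qquad n\ge1. \tag{3}$$

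## 3. Mean field game

### 3.1 Controlled system and objective function

The travel demand of an agent follows

$$dX_t=(u_t+v_t-bX_t)\,dt+\sigma\sqrt{X_t(1-X_t)}\,dB_t,$$

where $b\ge0$ is the decay rate. Given a continuous mean demand $m_t$, the agent chooses $u$ to maximize, and nature chooses $v$ to minimize,

$$\mathcal J=\mathbb E\int_0^\infty e^{-\delta t}\left(f(X_t)-\frac{c(m_t)}2u_t^2+\frac{\eta}{2\sigma^2}v_t^2\right)dt .$$

Here $\delta>0$ is the discount rate, $\eta>0$ is the uncertainty aversion parameter, $f$ is the utility, and $c>0$ is the price. Control pairs are progressively measurable, have finite discounted second moments, and keep $X$ in $[0,1]$.

This is the model of Yoshioka (2024), whose distortion $w$ corresponds to $v=\sigma\sqrt{X(1-X)}\,w$ in the interior. As in that work, means are taken under the distorted measure.

### 3.2 Optimality system

Set $M(m)=\frac12\left(1/c(m)-\sigma^2/\eta\right)$. The Hamilton–Jacobi–Bellman (HJB) equation is

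$$-\Phi_t+\delta\Phi=M(m_t)\Phi_x^2-bx\Phi_x+\frac{\sigma^2}2x(1-x)\Phi_{xx}+f(x). \tag{4}$$

A solution $\Phi\in C^{1,2}([0,\infty)\times[0,1])$ is *admissible* if $\Phi,\Phi_x,\Phi_{xx}$ are bounded and the drift

$$\Gamma(t,x)=2M(m_t)\Phi_x(t,x)-bx \tag{5}$$

is inward.

**Lemma 2** *For a given path $m$, equation (4) has at most one admissible solution. If it exists, the feedback controls $u^*=\Phi_x/c(m_t)$ and $v^*=-\sigma^2\Phi_x/\eta$ form a saddle point with value $\Phi$.*

***Definition 1*** An *equilibrium* from the initial law $\nu$ consists of a continuous path $m$ and an admissible solution of (4) such that the solution of (1) and (5) started from $\nu$ satisfies $\mathbb E[X_t]=m_t$ for all $t\ge0$. It is *stationary* if the law of $X_t$ is constant.

### 3.3 Equilibria with prescribed dynamics

We state the main results first, and then the three propositions on which they rest.

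***Assumption 1*** *The map $F:\mathbb R^d\to\mathbb R^d$ is $C^1$ and $F([0,1]^d)\subset(0,1)^d$. The set $\mathcal O$ is a possibly empty family of orbits $(\bar\xi_n)_{n\in\mathbb Z}$ of $F$ in $[0,1]^d$ for which the operators*

$$(v_n)\mapsto\left(v_{n+1}-DF(\bar\xi_n)v_n\right)$$

*have uniformly bounded inverses on $\ell^\infty(\mathbb Z;\mathbb R^d)$. A tolerance $\kappa\in(0,1)$ is given.*

The orbits in a compact hyperbolic set of a diffeomorphism satisfy this invertibility condition (Palmer, 2000).

***Definition 2*** Fix an integer $N>d$ and numbers $a,T_1,\dots,T_d>0$. An equilibrium *has seasons* if there are times $0<t_0<t_1<\cdots$ such that the intervals $[t_j+\kappa a,\,t_{j+1}-\kappa a]$ are nonempty and $c(m_t)$ alternates between $\max c$ and $\min c$ on successive intervals. Its $n$th *record* $\xi_n\in\mathbb R^d$ is defined by

$$t_{nN+l}-t_{nN+l-1}=T_l+a\,\xi_n^{(l)},\qquad l=1,\dots,d. \tag{6}$$

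Thus the seasons are grouped in blocks of $N$, and $\xi_n$ lists the normalized lengths of the first $d$ seasons in block $n$. If $c$ is nonconstant, an equilibrium with seasons does not converge.

***Definition 3*** Given $\delta,\eta,\sigma$, a property holds *near the solvable model* if there are $P>0$ and an odd polynomial $g$ for which the following is true. For every sufficiently small $\varepsilon>0$, there are $b_0>0$ and a smooth, nonconstant, nondecreasing price $c$ with $M>0$ such that the property holds for this price, every $b\in[0,b_0]$, and

$$f(x)=-\frac P2(2x-1)^2+\varepsilon\,g(2x-1). \tag{7}$$

For small $\varepsilon$, this utility is strictly concave on $[0,1]$ and has an interior maximum.

**Theorem 1** *Let Assumption 1 hold and let $\delta,\eta>0$. There is $\sigma_0>0$ such that, for each $\sigma\in(0,\sigma_0]$ and suitable $N,a,T_1,\dots,T_d$, the following hold simultaneously near the solvable model.*

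*(i) There is exactly one stationary equilibrium, and every equilibrium is sustainable.*

*(ii) There is an open set $\mathcal N$ of laws from each of which exactly one equilibrium starts. The law of every equilibrium lies in $\mathcal N$ at all large times.*

*(iii) For every $\xi\in[0,1]^d$, there is a nonempty open subset of $\mathcal N$ from which the equilibrium has seasons, with $|\xi_0-\xi|\le\kappa$ and*

$$\xi_{n+1}\in[0,1]^d,\qquad|\xi_{n+1}-F(\xi_n)|\le\kappa,\qquad n\ge0. \tag{8}$$

*(iv) For every orbit $(\bar\xi_n)\in\mathcal O$, there is a law in $\mathcal N$ from which the equilibrium has seasons with $|\xi_n-\bar\xi_n|\le\kappa$ for all $n\ge0$.*

**Theorem 2** *Let Assumption 1 hold and let $\delta,\eta,\sigma>0$ be arbitrary. For suitable $N,a,T_1,\dots,T_d$, the following hold simultaneously near the solvable model.*

*(i) There is exactly one stationary equilibrium, and every equilibrium is sustainable.*

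*(ii) For every initial law and every orbit $(\bar\xi_n)\in\mathcal O$, there is an equilibrium that has seasons with $|\xi_n-\bar\xi_{-n}|\le\kappa$ for all $n\ge0$.*

#### 3.3.1 Closed-form response to a price path

We first treat the price path as given, and replace $8M(m_t)$ in (4) and (5) by $1+q(t)$ with $q$ continuous. Let $\nu_t$ be the resulting law of $Z_t$ from the initial law $\nu$, and set $\mu_\nu[q](t)=\mathbb E[Z_t]$. For functions on $[0,\infty)$, put $|u|_\omega=\sup_{t\ge0}e^{-\omega t}|u(t)|$. Such functions are extended by zero in convolutions.

Choose finitely many real numbers $p_2,p_4,\dots$, and specify (7) by

$$\chi=r\sum_np_n\frac{G_n}{J_n},\qquad g=(\delta-L)\int_0^z\chi,\qquad P=r(\delta+r+\sigma^2). \tag{9}$$

Define a two-sided kernel by setting, for $t>0$,

$$k(t)=r\sum_np_ne^{-\lambda_nt},\qquad k(-t)=re^{-\delta t}\sum_np_n\left((1-\pi_n)e^{-\lambda_{n-1}t}+\pi_ne^{-\lambda_{n+1}t}\right). \tag{10}$$

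The first expression describes memory and the second describes anticipation. Finally, set $\mathcal Ku=A_1\big(k*(A_2u)\big)$, where, for $t\ge0$,

$$A_1u(t)=r\int_0^te^{-r(t-t')}u(t')\,dt',\qquad A_2u(t)=u(t)-r\int_0^\infty e^{-(\delta+\lambda_2)t'}u(t+t')\,dt'.$$

**Proposition 1** *Fix $\delta,\sigma,r$ and $(p_n)$. There are $\rho_0,C>0$ such that the following hold whenever $|q|_0,|\tilde q|_0,\varepsilon,b\le\rho_0$.*

*(i) An admissible solution of the HJB equation exists, and the controlled process is sustainable. The function $\mu_\nu[q]$ is $C$-Lipschitz in time, and $q\mapsto\mu_\nu[q]$ is $C$-Lipschitz for $|\cdot|_{\delta/3}$. For any two initial laws and the same $q$,*

$$\operatorname{dist}(\nu_t,\tilde\nu_t)\le2e^{-rt/2}\operatorname{dist}(\nu,\tilde\nu). \tag{11}$$

*(ii) If $\nu=\nu_*$, then $\operatorname{dist}(\nu_t,\nu_*)\le C(|q|_0+\varepsilon+b)$. Moreover, $|\mu_{\nu_*}[0]|_0\le C(\varepsilon^2+b)$.*

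*(iii) If $\operatorname{dist}(\nu,\nu_*)\le\rho_0$ and $\omega\in\{0,\delta/3\}$, then*

$$\big|\mu_\nu[q]-\mu_\nu[\tilde q]+\varepsilon\mathcal K(q-\tilde q)\big|_\omega\le C\Big(\varepsilon\big(\varepsilon+|q|_0+|\tilde q|_0+\operatorname{dist}(\nu,\nu_*)\big)+b+\Big|\int z\,d\nu\Big|\Big)|q-\tilde q|_\omega. \tag{12}$$

*Remark 1* The Jacobi noise is essential to (10). For Gaussian noise and Hermite polynomials, $\langle G_n'\rangle$ and $\langle zG_n'\rangle$ vanish for $n\ge3$, so only the term $n=2$ would survive at this order.

#### 3.3.2 Prescribing the response

For a time unit $\Lambda>0$, a price amplitude $\gamma>0$, and a continuous $h:[0,\infty)\to[-1,1]$, define the normalized response

$$Y_\nu[h](t)=\frac1{\varepsilon\gamma}\,\mu_\nu\big[-\gamma h(\cdot/\Lambda)\big](\Lambda t).$$

**Proposition 2** *Let $K\in C_c^\infty(0,2)$ and $\vartheta',\delta>0$. Put $K^\pm(t)=K(\pm t)$. In case $+$, let $\sigma$ be sufficiently small. In case $-$, let $\sigma$ be arbitrary. One can choose $r,(p_n),\Lambda$ and $\gamma<\min(1,\rho_0)$ so that the following hold for all small $\varepsilon>0$ and all $b$ that are sufficiently small depending on $\varepsilon$.*

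*(i) There is $t_*>0$ such that $|Y_\nu[h]-K^\pm*h|\le\vartheta'$ on $[t_*,\infty)$ for all $\nu$ and $h$. For constant $h$, $Y_\nu[h](t)$ has a limit $Y_\infty(h)$ independent of $\nu$, and $h\mapsto Y_\infty(h)-h\int K$ is $\vartheta'$-Lipschitz.*

*(ii) In case $+$, we have $|Y_{\nu_*}[h]-K*h|_0\le\vartheta'$. There is also an open set $\mathcal N$ that, for every $h$, contains $\nu_t$ at all times if $\nu=\nu_*$, and at all large times for any $\nu$. For $\nu\in\mathcal N$,*

$$\big|Y_\nu[h]-Y_\nu[\tilde h]-K*(h-\tilde h)\big|_0\le\vartheta'|h-\tilde h|_0, \tag{13}$$

$$\big|Y_\nu[h]-Y_\nu[\tilde h]\big|_{\Lambda\delta/3}\le\vartheta'|h-\tilde h|_{\Lambda\delta/3}. \tag{14}$$

#### 3.3.3 A kernel that computes with season lengths

Let $\mathcal H=C(\mathbb R;[-1,1])$. We call $\mathcal Y:\mathcal H\to C(\mathbb R)$ *regular* if it is continuous for locally uniform convergence and its values are uniformly bounded and uniformly Lipschitz. Seasons and records of $h\in\mathcal H$ are defined as in **Definition 2**, with levels $\pm1$. Seasons in negative time are indexed by $j<0$.

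**Proposition 3** *Under Assumption 1, there are $N,a,T_1,\dots,T_d$, a number $\vartheta\in(0,1/4]$, and $K\in C_c^\infty(0,2)$ with $\int K=-1$ such that the following hold. Let $\varphi:\mathbb R\to[-1,1]$ be continuous, with $\varphi(y)=\operatorname{sgn}y$ for $|y|\ge\vartheta$. For a regular map $\mathcal Y$, consider the condition*

$$|\mathcal Y[h]-K*h|\le\vartheta/2. \tag{15}$$

*(a) For each $\xi\in[0,1]^d$ there is $h^0\in\mathcal H$, independent of $\mathcal Y$, with this property. If (15) holds on $[0,\infty)$ for all $h$ equal to $h^0$ on $(-\infty,0]$, then one such $h$ solves $h=\varphi(\mathcal Y[h])$ on $[0,\infty)$ and has seasons satisfying $|\xi_0-\xi|\le\kappa$ and (8).*

*(b) If (15) holds on $[0,\infty)$ for all $h$, then for each orbit in $\mathcal O$ some $h$ solves $h=\varphi(\mathcal Y[h])$ on $[0,\infty)$ and has seasons with $|\xi_n-\bar\xi_n|\le\kappa$ for $n\ge0$.*

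*(c) If (15) holds on $(-\infty,0]$ for all $h$, then for each orbit in $\mathcal O$ some $h$ solves $h=\varphi(\mathcal Y[h])$ on $\mathbb R$ and has seasons in negative time with $|\xi_n-\bar\xi_n|\le\kappa$ for $n<0$.*

## 4. Applications

### 4.1 Chaotic and self-fulfilling seasons

Take $d=1$, $\kappa=1/25$, and $F(\xi)=\frac12+\frac25\sin(8\pi\xi)$. On the two closed intervals of radius $1/24$ centered at $1/4$ and $3/4$, we have $F'>5$, and the image of each interval contains both. Every two-sided sequence of these intervals is therefore the itinerary of an orbit. These orbits satisfy **Assumption 1**, because the inverse operator is given by a geometric series.

Call the first season of block $n$ *short* if $\xi_n<1/3$ and *long* if $\xi_n>2/3$. The theorems immediately give the following.

**Corollary 1** *Let $\delta,\eta>0$. Each statement below holds near the solvable model, in a game with exactly one stationary equilibrium.*

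*(i) If $\sigma$ is small, every infinite sequence of the labels short and long is produced by the unique equilibrium from some initial law.*

*(ii) For any $\sigma$, every such sequence is produced by an equilibrium from every initial law.*

Part (i) is deterministic chaos that does not depend on a choice among equilibria. Part (ii) gives a continuum of nonconvergent equilibria from each initial law. Its backward dynamics resemble those of overlapping-generations economies (Grandmont, 1985).

### 4.2 Implications for tourism pricing

The price used in the proofs is a smoothed two-level tariff: a surcharge applies when mean demand exceeds one half. With $\varepsilon=b=0$, this tariff makes $m_t$ converge exponentially to $1/2$, as Step 3 of the proof of **Proposition 1** shows. An arbitrarily small change of utility, with a correspondingly steep tariff, destroys that conclusion.

All data of the game are independent of time, so recurring seasons need not indicate external seasonality. Moreover, part (iii) of **Theorem 1** holds on open sets of initial laws. Uniqueness and sustainability of the stationary equilibrium therefore do not justify assuming that the population reaches it.

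## 5. Conclusions

We showed that the mean field Jacobi game can approximate prescribed dynamics of any finite dimension, although each agent has one state variable and a strictly concave utility, and faces one nondecreasing price. The additional dimensions are supplied by the polynomial modes of the population law and the value function.

The results have three limitations. The decay rate $b$ must be small, by an amount that depends on the construction. The oscillations have small amplitude and require a steep price. The uniqueness statement also requires small volatility. We have not determined whether comparable behavior occurs for the linear price $c(m)=c_1m$, or with an amplitude that carries the system between the sustainable and overtourism regimes.

## Appendix

*Proof of Lemma 1*

Integration by parts gives $\langle R'\rangle=2(\alpha-1)\langle zR/(1-z^2)\rangle$ for every polynomial $R$. We use parity and $1/(1-z)=(1+z)/(1-z^2)$.

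For odd $n$, taking $R=G_n$ gives $\langle G_n'\rangle=J_n$. For even $n$, taking $R=zG_n$ gives

$$\langle zG_n'\rangle=J_n-(2\alpha-1)\langle G_n\rangle.$$

This proves the two stated identities and shows that $J_0=2\alpha-1$ and $J_1=1=\pi_0J_0$.

For $n\ge1$, we have $\langle G_n\rangle=0$, so (2) yields $J_n=J_{n+1}+\beta_nJ_{n-1}$. Since $\beta_n=\pi_{n-1}(1-\pi_n)$, induction proves (3) and positivity. □

*Proof of Lemma 2*

The difference $\Psi$ of two admissible solutions solves

$$-\Psi_t+\delta\Psi=\bar\Gamma\Psi_x+sx(1-x)\Psi_{xx},$$

where $\bar\Gamma$ is the average of their drifts. This drift is Lipschitz and inward. Itô's formula along the corresponding solution of (1) gives $\sup|\Psi|\le e^{-\delta}\sup|\Psi|$. Hence $\Psi=0$.

For any control pair and $X_0=x$, Itô's formula and completion of squares give

$$\mathcal J=\Phi(0,x)+\mathbb E\int_0^\infty e^{-\delta t}\left(-\frac{c(m_t)}2(u_t-u^*)^2+\frac\eta{2\sigma^2}(v_t-v^*)^2\right)dt,$$

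with $u^*,v^*$ evaluated at $(t,X_t)$. Both saddle point inequalities follow. □

*Proof of Proposition 1*

**Step 1: The HJB equation.** In the variable $z$, equation (4) reads

$$-\Phi_t+\delta\Phi=\tfrac12(1+q)\Phi_z^2-b(1+z)\Phi_z+s(1-z^2)\Phi_{zz}+f.$$

Write $\Phi=-rz^2/2-sr/\delta+U$ and $W=U_z$. By (9), the equation becomes $(-\partial_t+\delta-L)U=\mathcal Q(W)$, where

$$\mathcal Q(W)=\tfrac12qr^2z^2-qrzW+\tfrac12(1+q)W^2+b(1+z)(rz-W)+\varepsilon g.$$

The drift of $Z$ is $-rz+V$, where

$$V=-qrz+(1+q)W-b(1+z)=\partial_W\mathcal Q.$$

Let $\mathcal A_\omega$ be the space of series $U=\sum_{n\ge0}U_n(t)z^n$ with continuous coefficients and finite norm $\|U\|_\omega=\sum2^n|U_n|_\omega$. We have $\|U\tilde U\|_\omega\le\|U\|_0\|\tilde U\|_\omega$.

For $0\le\omega<\delta$, the equation $(-\partial_t+\delta-L)U=R$ is equivalent to

$$U_n(t)=\int_0^\infty e^{-(\delta+\lambda_n)t'}\big(R_n+s(n+2)(n+1)U_{n+2}\big)(t+t')\,dt'.$$

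In the norm $\sum2^n(\delta-\omega+\lambda_n)|U_n|_\omega$, the right-hand side is a contraction with constant $1/4$, because $s(n+2)(n+1)\le\lambda_{n+2}$. Its solution $U=\mathcal RR$ satisfies

$$\sum_n2^n(\delta-\omega+\lambda_n)|U_n|_\omega\le\tfrac43\|R\|_\omega. \tag{16}$$

Since $\lambda_n\ge nr$, the operator $\partial_z\mathcal R$ is bounded on $\mathcal A_\omega$.

Both $\mathcal Q$ and $\partial_W\mathcal Q$ vanish at $(W,q,\varepsilon,b)=0$. The implicit function theorem therefore gives a small solution of $W=\partial_z\mathcal R\mathcal Q(W)$ in $\mathcal A_0$, analytic in $(q,\varepsilon,b)$. By (16), $\Phi$ is classical and has bounded derivatives on $[-1,1]$.

Decrease $\rho_0$ so that $\|V\|_0\le r/2$. The drift at $z=\pm1$ then points inward with magnitude at least $r/2>2s$, so $\Phi$ is admissible. Applying the generator to $-\log(1-z^2)$ gives

$$\frac{2z(-rz+V)+2s(1+z^2)}{1-z^2},$$

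which is bounded above. Stopping near the boundary proves sustainability.

**Step 2: The moments.** The moments $\mu_n(t)=\mathbb E[Z_t^n]$ satisfy $\mu_0=1$ and, for $n\ge1$,

$$\mu_n(t)=e^{-\lambda_nt}\mu_n(0)+\int_0^te^{-\lambda_n(t-t')}\Big(sn(n-1)\mu_{n-2}+n\sum_{i\ge0}V_i\,\mu_{n+i-1}\Big)(t')\,dt'. \tag{17}$$

Use the norm $\sup_{n\ge1}2^{-n}|\mu_n|_\omega$. The linear operator in (17) has norm at most $\sup_n\lambda_n/(4(\lambda_n+\omega))$, which is at most $1/2$ for $\omega\ge-r/2$.

Taking $\omega=0$ shows that (17) has a unique bounded solution, affine in the initial sequence and analytic in $(q,\varepsilon,b)$. This holds for every initial sequence of finite norm, whether or not it comes from a probability law. Taking $\omega=-r/2$ for the difference of two solutions proves (11).

Let $D$ be the derivative of $\mu_1$ with respect to $q$. It is obtained by solving

$$\dot W=\partial_z\mathcal R\big(V\dot W+\dot q\,\partial_q\mathcal Q\big)$$

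and then the linearization of (17). After decreasing $\rho_0$, both linear equations are solved by Neumann series for $\omega=0$ and for $\omega=\delta/3$. Their coefficients are analytic in the unweighted norms. Hence $D$ is an analytic function of $(q,\varepsilon,b)$ and the initial sequence, with values in the bounded operators for either norm $|\cdot|_\omega$. It is affine in the initial sequence, so it is bounded uniformly over all initial laws.

Since the drift is bounded, this completes (i). Analyticity also gives the first estimate in (ii).

**Step 3: The unperturbed response.** Suppose $\varepsilon=b=0$. The fixed point map for $W$ preserves functions of the form $W_1(t)z$, so $V=-\varrho(t)z$ with $|\varrho|\le r/4$. Thus

$$\mu_1'=-(r+\varrho)\mu_1.$$

In particular, $D=0$ whenever $\varepsilon=b=\mu_1(0)=0$. Linearizing the equation for $W_1$ also gives

$$\varrho=rA_2q+O(|q|_0^2). \tag{18}$$

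**Step 4: The mixed derivative.** Take $\nu=\nu_*$ and $b=0$. Let $\widehat W$ and $\hat\mu$ be the $\varepsilon$-derivatives of $W$ and $\mu_1$ at $\varepsilon=0$. Then

$$\widehat W=\partial_z\mathcal R(g-\varrho z\widehat W)=\chi-\partial_z\mathcal R(\varrho z\chi)+O(|q|_0^2),$$

$$\hat\mu'=-(r+\varrho)\hat\mu+(1+q)\,\mathbb E[\widehat W(t,Z_t)],\qquad\hat\mu(0)=0, \tag{19}$$

where the expectation is taken at $\varepsilon=0$. If $q=0$, then $\hat\mu=0$ because $\langle\chi\rangle=0$. This proves the second estimate in (ii).

For even $n\ge2$, Itô's formula and **Lemma 1** give

$$\mathbb E[G_n(Z_t)]=-J_n\int_0^te^{-\lambda_n(t-t')}\varrho(t')\,dt'+O(|q|_0^2).$$

Also, $\mathcal R(\varrho G_j)=G_j\int_0^\infty e^{-(\delta+\lambda_j)t'}\varrho(t+t')\,dt'$. Therefore (2) and **Lemma 1** give

$$\langle\partial_z\mathcal R(\varrho zG_n)\rangle=J_n\int_0^\infty e^{-\delta t'}\big((1-\pi_n)e^{-\lambda_{n-1}t'}+\pi_ne^{-\lambda_{n+1}t'}\big)\varrho(t+t')\,dt'.$$

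Summing over $n$ yields $\mathbb E[\widehat W]=-k*\varrho+O(|q|_0^2)$. By (18) and (19),

$$\hat\mu=-\mathcal Kq+O(|q|_0^2).$$

Hence $\partial_\varepsilon D=-\mathcal K$ at $(q,\varepsilon,b,\nu)=(0,0,0,\nu_*)$.

Setting $b$ and $\mu_1(0)$ to zero changes $D$ by $O(b+|\mu_1(0)|)$. What remains vanishes at $\varepsilon=0$ by Step 3, so it equals

$$\varepsilon\Big(-\mathcal K+O\big(\varepsilon+|q|_0+\operatorname{dist}(\nu,\nu_*)\big)\Big).$$

Integration along the segment from $\tilde q$ to $q$ proves (12). □

*Proof of Proposition 2*

**Step 1: Slowly varying kernels.** Measure time in units of $1/r$. Then $\mathcal K$ depends only on $(p_n)$, $\hat\delta=\delta/r$, and $\hat s=s/r$. We first use the limiting values

$$(\hat\delta,\hat s)=(3,0)\ \text{ in case }+,\qquad(\hat\delta,\hat s)=(0,0)\ \text{ in case }-.$$

At these values $\pi_n=0$, and (10) becomes

$$k(t)=\sum_np_ne^{-nt},\qquad k(-t)=e^{(1-\hat\delta)t}k(t),\qquad t>0. \tag{20}$$

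Put $K_R^\pm(t)=K(\pm t/R)/R$ and $g_0=1-1/(\hat\delta+2)>0$. Both $\|K_R^\pm\|_\infty$ and $\|(K_R^\pm)'\|_{L^1}$ are $O(1/R)$. Hence, uniformly for $|u|_0\le1$,

$$K_R^\pm*(A_2u)=g_0K_R^\pm*u+O(1/R).$$

The function $K_R^\pm*u$ has Lipschitz constant $O(1/R)$. Integration by parts in $A_1$ therefore gives

$$g_0^{-1}A_1\big(K_R^\pm*(A_2u)\big)(t)=K_R^\pm*u(t)-e^{-t}K_R^\pm*u(0)+O(1/R). \tag{21}$$

The middle term vanishes in case $+$.

**Step 2: Choice of the utility.** Define a target function on $(0,\infty)$ as $K_R^+(t)/g_0$ in case $+$, and as $e^{-t}K_R^+(t)/g_0$ in case $-$. By the Weierstrass theorem in the variable $e^{-2t}$, we can choose $(p_n)$ so that $k(t)$ differs from the target by at most $e^{-2t}/R$ for $t>0$.

The support of $K$ stays away from zero. Thus (20) implies

$$\|k-K_R^\pm/g_0\|_{L^1(\mathbb R)}=O(1/R).$$

In case $+$, it also implies $\int_{\mathbb R}e^{-t}|k(t)|\,dt=O(1/R)$, so $\mathcal K$ has operator norm $O(1/R)$ for the weight $e^{-t}$.

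Fix a large $R$ and these coefficients. The kernels converge in the norms just used as $(\hat\delta,\hat s)$ approaches its limiting value. In case $+$, take $r=\delta/3$ and $\sigma$ small. In case $-$, take $r$ large. In both cases $r>2\sigma^2$.

Set $\Lambda=R/r$, and now measure time in units of $\Lambda$. By (21), we have arranged that

$$|\mathcal Ku-K^\pm*u|\le\tfrac14\vartheta'|u|_0$$

at all times in case $+$, and after a fixed time in case $-$. In case $+$, we have also arranged that $\mathcal K$ has norm at most $\vartheta'/4$ for $|\cdot|_{\Lambda\delta/3}$.

**Step 3: The nonlinear error.** The constants in **Proposition 1** are now fixed. Define

$$\mathcal N=\left\{\nu:\operatorname{dist}(\nu,\nu_*)<\rho,\ \Big|\int z\,d\nu\Big|<\rho\varepsilon\right\}.$$

For $\nu\in\mathcal N$, estimate (12) shows that $Y_\nu-\mathcal K$ has Lipschitz constant at most $C(\varepsilon+2\gamma+2\rho+b/\varepsilon)$ in both norms. Also,

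$$|Y_{\nu_*}[0]|_0\le C\frac{\varepsilon^2+b}{\varepsilon\gamma}.$$

Choose $\rho$, $\gamma/\rho$, $\varepsilon/\gamma$, and $b/(\varepsilon\gamma)$ small, in this order, so that both bounds are at most $\vartheta'/4$. This gives all the estimates in (ii).

The same choices ensure that the laws reached from $\nu_*$ satisfy the inequalities defining $\mathcal N$ with $\rho/2$ in place of $\rho$. By (11), the laws reached from any $\nu$ eventually lie in $\mathcal N$, and the first assertion of (i) extends from $\nu_*$ to every $\nu$.

For constant $h$, the drift is independent of time by **Lemma 2**. An invariant law exists by compactness, and (11) shows that it is unique and attracts every law. Letting $t\to\infty$ in the Lipschitz estimates for $Y_{\nu_*}$ completes (i). □

*Proof of Proposition 3*

**Step 1: A recursion that evaluates the map.** Choose a polynomial map $\tilde F$ as close to $F$ in $C^1([-1,2]^d)$ as Step 2 requires. Since products are combinations of squares, $\tilde F$ can be evaluated by affine operations and squarings.

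Choose a smooth $H$ with $|H'|\le1/4$ that equals a positive multiple of $\zeta^2$ on an interval containing every number to be squared, for inputs in $[-1,2]^d$. We obtain a list $\zeta_0,\dots,\zeta_{N-1}$ with these properties:

- The first $d+1$ entries are the partial sums $0,\ \xi^{(1)},\ \xi^{(1)}+\xi^{(2)},\dots$ of the input $\xi$.
- Every later entry is an affine function of earlier entries, or is $H$ of an earlier entry.
- The last $d+1$ entries are the partial sums of $\tilde F(\xi)$.

By inserting zeros, we make $N$ odd and $N\ge2d+2$.

Define $\tilde H$ by $\tilde H(H(\zeta)-\zeta)=H(\zeta)$. It is smooth and $|\tilde H'|\le1/3$. For a real sequence $\theta=(\theta_j)_{j\in\mathbb Z}$, a scale $a>0$, and $j=nN+l$ with $0\le l<N$, define

$$E_j(t)=\begin{cases}
t-\theta_{j-d-1},& l\le d,\\[3pt]
\big(1-\sum_{i=1}^{l-1} v_i\big)(t-\theta_{nN})+\sum_{i=1}^{l-1}v_i(t-\theta_{nN+i})-av_0,& l>d,\ \ \zeta_l=v_0+\sum_{i=1}^{l-1}v_i\zeta_i,\\[3pt]
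t-\theta_{nN}-a\tilde H\big((t-\theta_{nN+i})/a\big),& l>d,\ \ \zeta_l=H(\zeta_i).
\end{cases}$$

In every case,

$$E_j(t)=\sum_{j-N<i<j}S_{j,i}(t-\theta_i),\qquad E_j'\ge\tfrac12, \tag{22}$$

with smooth functions $S_{j,i}$ that do not depend on $\theta$ and satisfy $S_{j+N,i+N}=S_{j,i}$.

Let $\Theta_j(\theta)$ be the zero of $E_j$. With $\zeta_l=(\theta_{nN+l}-\theta_{nN})/a$, the recursion $\theta_j=\Theta_j(\theta)$ evaluates the list in each block and copies its output to the next block. It commutes with adding a constant to all $\theta_j$.

**Step 2: The recursion with errors.** Set $J=\{j\ge0\}$ and $I=[0,\infty)$ in (a) and (b). Set $J=\{j<0\}$ and $I=(-\infty,0]$ in (c). For $\ell\le a$ and $\Delta\in[-\ell,\ell]^J$, consider

$$\theta_j=\Theta_j(\theta)+\Delta_j,\qquad j\in J. \tag{23}$$

The vectors with components $\xi_n^{(l)}=(\theta_{nN+l}-\theta_{nN+l-1})/a$ then satisfy $\xi_{n+1}=F_n(\xi_n)$. Each $F_n$ depends smoothly on finitely many $\Delta_j/a$, and $F_n\to\tilde F$ in $C^1([-1,2]^d)$ as $\ell/a\to0$, uniformly in $n$.

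We select a solution $\theta(\Delta)$ that is continuous for the product topologies.

In (a), let $\theta_{-d-1},\dots,\theta_{-1}$ be $a$ times the partial sums of $\xi$. Set all earlier terms to zero and solve (23) forward. The map $F$ sends a neighborhood of the cube into a compact subset of its interior. Thus $|\xi_0-\xi|\le\kappa$ and (8) hold if $\tilde F-F$ and $\ell/a$ are small.

In (b) and (c), extend $\Delta$ by zero and solve (23) on all of $\mathbb Z$. With $v_n=\xi_n-\bar\xi_n$, the equation is

$$v_{n+1}-DF(\bar\xi_n)v_n=F_n(\bar\xi_n+v_n)-F(\bar\xi_n)-DF(\bar\xi_n)v_n.$$

If $\tilde F-F$ and $\ell/a$ are small, **Assumption 1** and the contraction principle give a unique solution in a fixed small closed ball of $\ell^\infty$ of radius at most $\kappa$. The smallness requirement is uniform over $\mathcal O$. The ball is compact in the product topology and the solution map has a closed graph, so that map is continuous. The records and $\Delta$ determine the increments of $\theta$, and we normalize $\theta_0=0$.

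In all cases, $|\theta_0|\le\ell$ and

$$|\theta_{j+1}-\theta_j|\le C_0a, \tag{24}$$

where $C_0$ is independent of $a$.

**Step 3: The kernel.** Choose increasing times $\tau_j$ with $\tau_{j+N}=\tau_j+1$ and $\tau_{-1}=-\tau_0$, whose $N$ gaps in one period are rationally independent. The differences

$$\tau_j-\tau_i,\qquad 0\le j<N,\quad j-N<i<j,$$

are distinct points of $(0,1)$. Choose $w>0$ so that these points, together with $0$ and $1$, are at least $30w$ apart. Put $T_l=\tau_l-\tau_{l-1}$, and fix $a\le\min\{w,\,w/(4NC_0)\}$. By (24), $|\theta_j-\theta_i|\le w/2$ whenever $|j-i|\le2N$.

Let $\tilde S_{j,i}$ be smooth, equal to $S_{j,i}$ on $[-9w,9w]$, and supported in $[-10w,10w]$. Set

$$S(t)=\sum_{0\le j<N}\ \sum_{j-N<i<j}(-1)^{j-i}\,\tilde S_{j,i}\big(t-(\tau_j-\tau_i)\big).$$

Let $K_0\le0$ be smooth, supported in $[1-7w,1-5w]\cup[1+5w,1+7w]$, with integral $-1/2$ over each of these intervals. Define

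$$K=K_0+\tfrac12\varsigma S',$$

where $\varsigma>0$ satisfies $\varsigma(N+1)\|S\|_\infty\le1/2$. Then $K\in C_c^\infty(0,2)$ and $\int K=-1$.

Put $t_j=\tau_j+\theta_j$, so that the records of Step 2 agree with (6). Let $h_\theta=(-1)^j$ on $[t_j,t_{j+1})$. Then

$$y_\theta(t):=K*h_\theta(t)=K_0*h_\theta(t)+\varsigma\sum_i(-1)^iS(t-t_i). \tag{25}$$

Because $N$ is odd, $-h_\theta(\cdot-1)$ switches to $(-1)^j$ at $t_{j-N}+1$, which is within $w/2$ of $t_j$. Hence the first term in (25) has these properties:

- It vanishes within $4w$ of each $t_j$.
- It equals $h_\theta$ at distance at least $8w$ from all switching times.
- Its product with $h_\theta$ is nonnegative everywhere.

The second term in (25) has absolute value at most $1/2$. If $|t-t_j|\le8w$, only the indices $j-N<i<j$ contribute to it. By the separation of the differences, each contributes only through $\tilde S_{j,i}$, evaluated in $[-9w,9w]$. By (22), the second term is then $\varsigma(-1)^jE_j(t-\tau_j)$.

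For $j\in J$, put $t_j^*=\tau_j+\Theta_j(\theta)=t_j-\Delta_j$. We have shown that

$$(-1)^j\operatorname{sgn}(t-t_j^*)\,y_\theta(t)\ge\tfrac12\varsigma|t-t_j^*|\qquad\text{if }|t-t_j|\le8w, \tag{26}$$

and that $h_\theta y_\theta\ge1/2$ at distance at least $8w$ from all switching times. The latter region contains $t=0$.

**Step 4: The fixed point.** Set $\ell=4\vartheta/\varsigma$. Take $\vartheta$ small enough for Step 2 and so that $2\ell\le\kappa a$.

Consider pairs $(\Delta,e)$ such that $\Delta\in[-\ell,\ell]^J$, $e\in C(\mathbb R)$, $|e|\le\vartheta$ on $I$, and both the supremum norm and the Lipschitz constant of $e$ are at most $C_1$. These pairs form a compact convex set for coordinatewise and locally uniform convergence.

Given such a pair, put $\theta=\theta(\Delta)$ and $h=\varphi(y_\theta+e)$. In (a) and (b), replace $h$ on $(-\infty,0]$ by $h_\theta$, interpolated linearly across each $[t_j-\ell,t_j+\ell]$. The two definitions agree at $0$. In (a), this past does not depend on $\Delta$, and we let $h^0$ be any extension of it to $\mathcal H$.

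By (26), $h$ has the required alternating values $\pm1$ on $I$ outside the intervals $[t_j^*-\ell,t_j^*+\ell]$. Define

$$\Delta_j^{\rm new}=-\frac{(-1)^j}2\int_{t_j^*-\ell}^{t_j^*+\ell}h(t)\,dt\in[-\ell,\ell],\qquad j\in J.$$

Let $h^{\rm new}$ be the square wave that switches to $(-1)^j$ at $t_j^*+\Delta_j^{\rm new}$ for $j\in J$, and at $t_j$ otherwise. Set

$$e^{\rm new}=\mathcal Y[h]-K*h^{\rm new}.$$

On $I\cup(-\infty,0]$, the difference $h-h^{\rm new}$ is supported in uniformly separated intervals of length $2\ell$ and has integral zero over each. Since $K$ is smooth and supported in $(0,2)$,

$$|K*(h-h^{\rm new})|\le C_2\ell^2\quad\text{on }I,$$

where $C_2$ depends only on $K$ and $w$. Decrease $\vartheta$ so that $C_2\ell^2\le\vartheta/2$. Then (15) gives $|e^{\rm new}|\le\vartheta$ on $I$.

By regularity of $\mathcal Y$, we can choose $C_1$ so that $(\Delta,e)\mapsto(\Delta^{\rm new},e^{\rm new})$ is a continuous self-map. The Schauder–Tychonoff theorem provides a fixed point. At that point $h^{\rm new}=h_\theta$, and therefore $y_\theta+e=\mathcal Y[h]$.

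Thus $h=\varphi(\mathcal Y[h])$ on the asserted time set. Its transitions in $I$ lie within $2\ell\le\kappa a$ of the times $t_j$, and Step 2 gives the required records. □

*Proof of Theorems 1 and 2*

Take $K$ and $\vartheta$ from **Proposition 3**. Choose $\varphi$ as in that proposition and, in addition, smooth, odd, and nondecreasing. Apply **Proposition 2** with

$$\vartheta'=\min\left\{\frac\vartheta8,\ \frac1{2\operatorname{Lip}\varphi}\right\},$$

using case $+$ for **Theorem 1** and case $-$ for **Theorem 2**. Define the utility by (7) and (9), and the price by

$$\frac1{c(m)}=\frac{\sigma^2}\eta+\frac14\left(1-\gamma\,\varphi\Big(\frac{2m-1}{\varepsilon\gamma}\Big)\right).$$

This price is smooth, nonconstant, and nondecreasing, and $8M=1-\gamma\varphi>0$.

By **Lemma 2** and **Proposition 1**, every equilibrium is sustainable, and equilibria from $\nu$ correspond bijectively to solutions of

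$$h=\varphi(Y_\nu[h])\quad\text{on }[0,\infty). \tag{27}$$

Seasons of $h$ give seasons of the equilibrium after multiplying $a$ and $T_l$ by $\Lambda$.

Stationary equilibria correspond to constants $h\in[-1,1]$ with $h=\varphi(Y_\infty(h))$. Since $\int K=-1$ and $\vartheta'<1$, the function $Y_\infty$ is continuous and decreasing. There is therefore exactly one such constant. This proves part (i) of both theorems.

**Remaining parts of Theorem 1.** For $\nu\in\mathcal N$, estimate (14) makes (27) a contraction on the complete space of continuous $[-1,1]$-valued functions with the weighted norm. Together with **Proposition 2**(ii), this proves (ii).

For (iv), start the process from $\nu_*$ at time $-2$. That is, set

$$\mathcal Y[h](t)=Y_{\nu_*}[h(\cdot-2)](t+2),\qquad t\ge0,$$

and extend it constantly to $t<0$. This map is regular by **Proposition 1**(i). It satisfies (15) on $[0,\infty)$ by **Proposition 2**(ii), because $K$ is supported in $(0,2)$. Take $h$ from **Proposition 3**(b). The law at time $0$ lies in $\mathcal N$, and the restriction to $t\ge0$ is the required equilibrium.

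For (iii), take $h^0$ from **Proposition 3**(a). Let $\nu^0\in\mathcal N$ be the law at time $0$ produced by $h^0$ from $\nu_*$ at time $-2$. By (11), all $\nu$ in a neighborhood of $\nu^0$ within $\mathcal N$ satisfy

$$\big|Y_\nu[h^0|_{[0,\infty)}]-K*h^0\big|\le2\vartheta'\quad\text{on }[0,\infty).$$

If $h\in\mathcal H$ has the same past as $h^0$, then (13) gives

$$\big|Y_\nu[h|_{[0,\infty)}]-K*h\big|\le4\vartheta'\le\vartheta/2\quad\text{on }[0,\infty).$$

**Proposition 3**(a) yields an equilibrium from $\nu$ with the asserted records. By (ii), it is the only equilibrium from $\nu$.

**Remaining part of Theorem 2.** Fix any initial law $\nu$ and reverse time by setting

$$\mathcal Y[h](t)=Y_\nu[h(t_*-\cdot)](t_*-t),\qquad t\le t_*,$$

with a constant extension to $t>t_*$. This map is regular, and **Proposition 2**(i) gives (15) on $(-\infty,0]$. For the function $h$ provided by **Proposition 3**(c), the path $h(t_*-\cdot)$ solves (27).

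Number its switching times as $t_j'=t_*-t_{-N+d-j}$ for $j\ge0$. Its $n$th record is then the record $\xi_{-n-1}$ of $h$ with the coordinates reversed, provided that $T_1,\dots,T_d$ are also listed in reverse. We remove this reversal by applying the construction from the outset to $F$ and $\mathcal O$ conjugated by the coordinate reversal. Shifting each orbit by one index then gives $|\xi_n-\bar\xi_{-n}|\le\kappa$ for all $n\ge0$. □

## References

Alfonsi, A. (2015). Affine Diffusions and Related Processes: Simulation, Theory and Applications. Springer.

Auclert, A., Bardóczy, B., Rognlie, M., & Straub, L. (2021). Using the sequence-space Jacobian to solve and estimate heterogeneous-agent models. Econometrica, 89(5), 2375-2408.

Boldrin, M., & Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. Journal of Economic Theory, 40(1), 26-39.

Butler, R. W. (1980). The concept of a tourist area cycle of evolution: Implications for management of resources. Canadian Geographer, 24(1), 5-12.

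Cardaliaguet, P., Lasry, J. M., Lions, P. L., & Porretta, A. (2012). Long time average of mean field games. Networks and Heterogeneous Media, 7(2), 279-301.

Casagrandi, R., & Rinaldi, S. (2002). A theoretical approach to tourism sustainability. Conservation Ecology, 6(1), 13.

Cirant, M. (2019). On the existence of oscillating solutions in non-monotone mean-field games. Journal of Differential Equations, 266(12), 8067-8093.

Cirant, M., & Nurbekyan, L. (2018). The variational structure and time-periodic solutions for mean-field games systems. Minimax Theory and its Applications, 3(2), 227-260.

Cirant, M., & Porretta, A. (2021). Long time behavior and turnpike solutions in mildly non-monotone mean field games. ESAIM: Control, Optimisation and Calculus of Variations, 27, 86.

Fiedler, B., & Poláčik, P. (1990). Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. Proceedings of the Royal Society of Edinburgh Section A, 115, 167-192.

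Grandmont, J. M. (1985). On endogenous competitive business cycles. Econometrica, 53(5), 995-1045.

Höfer, F. (2026). Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639.

Lasry, J. M., & Lions, P. L. (2007). Mean field games. Japanese Journal of Mathematics, 2(1), 229-260.

Maass, W. (1997). Fast sigmoidal networks via spiking neurons. Neural Computation, 9(2), 279-304.

Palmer, K. (2000). Shadowing in Dynamical Systems: Theory and Applications. Kluwer.

Sieber, J. (2006). Dynamics of delayed relay systems. Nonlinearity, 19(11), 2489-2527.

Szegő, G. (1975). Orthogonal Polynomials (4th ed.). American Mathematical Society.

Yamada, T., & Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations. Journal of Mathematics of Kyoto University, 11(1), 155-167.

Yin, H., Mehta, P. G., Meyn, S. P., & Shanbhag, U. V. (2012). Synchronization of coupled oscillators is a game. IEEE Transactions on Automatic Control, 57(4), 920-935.

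Yoshioka, H. (2024). A mean field Jacobi process for modeling sustainable tourism. arXiv preprint, September 2024.
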